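\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\itshape The price of missing labels in testing means:\\
minimax rates in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether two subpopulations have the same mean in $\R^d$, from two
samples of size $n$ whose labels are known only through their probabilities.
The compared components obey a known bound on their directional moments of
order $q$. The other components are arbitrary, and the average label
probabilities stay away from $0$ and $1$. We determine the minimax separation,
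capped at the scale of the moment bound, up to constants free of $n$ and $d$.
For $q\geq3$ it is given by an explicit formula in the mixing-weights. The
smallest eigenvalue of their Gram matrix determines it for symmetric components
with three moments, but not in general. If this eigenvalue is of order $n$ and
the weights stay away from $1$, a small fixed difference requires
$n\asymp\sqrt d$ when $q\geq3$, as with known labels, but $n\asymp d^{2/3}$
when $q=2$. The rates are attained in polynomial time.
\end{abstract}

\noindent{\it Keywords}: High dimension, minimax testing, missing labels,
mixture-models.

\noindent{\it AMS Subject Classification}: 62C20, 62G10, 62H15.

\section{Introduction}

A survey often omits the variable that defines the groups one later wants to
compare. Travel times may have been recorded without the means of transport,
while a census gives the probability that each respondent takes the bus. Each
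observation then follows a mixture with known weights, which vary from one
observation to the next.

For real data of this kind, Autin and Pouet \cite{AP12} introduced a Mixing test
for the equality of two component means, and obtained its limit law under fourth
moments. They compared it by simulation with an Oracle that sees the labels, and
suggested that its performance can be predicted from the smallest eigenvalue
$\lambda$ of the Gram matrices of the weights. This raises two questions. How much
of the loss against the Oracle is unavoidable? Is that loss determined by $\lambda$?

We study both questions for data in $\R^d$ and finite $n$. The Oracle discards the
observations with the other label, so its guarantees hold whatever their law. We
ask the same of a test that does not see the labels. Suppose that the compared
components have directional moments of order $q$ at most $1$, that all their
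weights stay away from $1$, and that the average weights stay away from $0$. The
smallest detectable distance between the means, capped at $1$, then has the
following order.
\begin{center}
\begin{tabular}{|l|c|}\hline
labels known, $q\geq2$ & $(\sqrt d/n)^{1/2}$\\ \hline
labels missing, symmetric components, $q=3$ & $(\sqrt d/\lambda)^{1/2}$\\
labels missing, $q\geq3$ & $(\sqrt d/\lambda)^{(q-1)/(2q)}$\\
labels missing, $q=2$ & $\big((\sqrt d+d/\sqrt n)/\lambda\big)^{1/4}$\\ \hline
\end{tabular}
\end{center}
Under symmetry, $\lambda$ simply replaces $n$. Without symmetry, missing labels
change the exponent of the rate. With only two moments they also raise the sample
size from $\sqrt d$ to $d^{2/3}$. For $q\geq3$, Theorem \ref{t1} moreover allows
weights close or equal to $1$. It covers the whole passage from missing to known
labels, along which $\lambda$ does not determine the rate.

Earlier tests on moments in this model have asymptotic guarantees, for fixed
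components and fixed dimension; see Maiboroda and Sugakova \cite{MS} and Doronin
and Maiboroda \cite{DM}. Autin and Pouet \cite{AP11} obtained minimax rates for
comparing bounded smooth component densities on the line. Unmixing coefficients
that depend on the observed value, as ours do, have been used to improve
asymptotic efficiency \cite{MW,MSD}.

The closest high-dimensional work concerns other models. Aliakbarpour, Kumar and
Rubinfeld \cite{AKR} test mixtures on a set of $d$ points, and find the exponent
$2/3$ of closeness testing \cite{Batu,CDVV}. We borrow two ideas from that
literature: hiding informative coincidences among those of heavy atoms, and
\emph{flattening} a law by means of a preliminary sample (Diakonikolas and Kane
\cite{DK}). Our main tool, Lemma \ref{flat}, is a flattening result for arbitrary
laws on $\R^d$, where no coincidences need occur. Canonne et al.\ \cite{Can} test
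a Gaussian mean under contamination. They also filter by sample splitting, and a
term in $d^{2/3}$ appears in their bound. Wang, Oliveira and Gouleakis \cite{WOG}
use our moment classes for truncated data. In these last two papers the corrupted
fraction must be small compared with the separation. Here a constant fraction of
the data comes from an arbitrary law, and the separation still tends to zero.

Section \ref{model} describes the model. Section \ref{proc} gives the procedures,
the theorems and their proofs. Section \ref{ex} compares the rates on examples,
and Section \ref{conc} concludes. Technical lemmas and the two constructions
behind the lower bounds are in the appendix.

\section{Model and hypothesis testing problem}\label{model}

\subsection{Mixtures with varying weights}

We observe independent random vectors in $\R^d$,
\[
X_i\sim w_iP+(1-w_i)Q,\qquad Y_i\sim w_i'P'+(1-w_i')Q',\qquad 1\leq i\leq n.
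\]
The weights $w_i,w_i'\in[0,1]$ are known, and the four components are unknown.
Write $h_i=1-w_i$. Throughout the paper we assume that, for some
$\kappa\in(0,1/2]$, the average weights satisfy
\begin{equation}\label{bal}
\kappa\leq\bar w\leq1-\kappa,\qquad\kappa\leq\bar w'\leq1-\kappa.
\end{equation}

\begin{definition}
For $q\geq2$, $\mathcal P_q$ is the set of laws with a mean $\mu$ and with
$\E|\ip{X-\mu}{\theta}|^q\leq1$ for all unit vectors $\theta$. The set
$\mathcal S$ consists of the laws of $\mathcal P_3$ for which $X-\mu$ and $\mu-X$
have the same distribution.
\end{definition}

Any other known moment bound reduces to this one by scaling.

\subsection{Hypothesis testing problem}

Let $\mu,\mu'$ be the means of $P,P'$. We test
\[
\mathcal H_0:\ \mu=\mu'\qquad\text{against}\qquad
\mathcal H_1:\ \|\mu-\mu'\|\geq\rho .
\]
\begin{definition}
Fix $\gamma\in(0,1)$. Consider the $\rho$ for which some test has maximal type I
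and type II errors with sum at most $\gamma$, the maxima being over
$P,P'\in\mathcal P_q$ and over all laws $Q,Q'$. The separation $\rho_q$ is the
smaller of $1$ and the infimum of these $\rho$. Replacing $\mathcal P_q$ by
$\mathcal S$ defines $\rho_{\rm sym}$.
\end{definition}

Constants $c,C>0$ may change from line to line. They, and those implicit in
$\asymp$, depend only on $q,\kappa,\gamma$.

\subsection{Information carried by the weights}

Let $\Omega_X$ be the matrix with rows $(w_i,h_i)$, and define $\Omega_Y$
likewise. Let $\lambda$ be the least of the eigenvalues of $\Omega_X^\top\Omega_X$
and $\Omega_Y^\top\Omega_Y$. For $\xi\geq1$ and $0\leq u\leq1$, put
\[
I_\xi(u)=\min\Big\{\sum_{i=1}^n\frac{(w_i-\bar w)^2}{u+\xi(1-w_i)},\
\sum_{i=1}^n\frac{(w_i'-\bar w')^2}{u+\xi(1-w_i')}\Big\},
\]
with the convention $1/0=\infty$, and
\begin{equation}\label{rate}
r_\xi^2=\sup_{0<u\leq1}u^{-2/q}\min\Big\{u^2,\frac{\sqrt d}{I_\xi(u)}\Big\}.
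\end{equation}
Only $\xi=1$ and $\xi=\xi_*:=\sqrt{1+d/n}$ are needed. The variable $u$ stands for
the mass of a part of $P$ that is spread at scale $u^{-1/q}$.

The matrix $\Omega_X^\top\Omega_X$ has determinant $n\sum(w_i-\bar w)^2$, and its
largest eigenvalue lies in $[n/2,n]$. Hence
\begin{equation}\label{eig}
\lambda/4\leq I_1(1)\leq\lambda\leq n.
\end{equation}
If all weights are at most $1-\kappa$, then $I_\xi(u)\asymp\lambda/\xi$ on
$[0,1]$, so that
\begin{equation}\label{over}
r_\xi^2\asymp\min\{1,\xi\sqrt d/\lambda\}^{1-1/q}.
\end{equation}

\section{Testing procedures and their optimality}\label{proc}

\subsection{Oracle test}

Known labels correspond to weights in $\{0,1\}$. Then $I_\xi(u)\asymp n/u$ and
$r_\xi^2\asymp\min\{1,\sqrt d/n\}$ for every $\xi$. This is the classical rate for
testing a mean (Baraud \cite{Bar}), attained by averaging inner products of
distinct observations (Chen and Qin \cite{CQ}). It is our benchmark.

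\subsection{Flattened test: $\Delta_f$}

Set
\[
(\xi,t)=\begin{cases}(1,\sqrt{nd})&\text{if }q\geq3,\\
(\xi_*,\infty)&\text{if }q<3,\end{cases}
\qquad r=r_\xi,\qquad W=\frac{r^2}{\sqrt d},\qquad u_0=r^{q/(q-1)}.
\]
The test is defined when $r\leq c_0$, a small constant. For $u>u_0$ we have
$u^{2-2/q}>r^2$. By (\ref{rate}) and continuity, it follows that
\begin{equation}\label{scale}
1/I_\xi(u)\leq Wu^{2/q},\qquad uI_\xi(u)\geq1/r\qquad(u_0\leq u\leq1).
\end{equation}
Taking $u=1$ gives $\sqrt d/n\leq r^2$. In particular $n$ is large,
$n\geq\sqrt d$ and $t\geq1/r$.

Sort each sample by its weights and deal it cyclically into eight blocks. By
Lemma \ref{coef}, every block $B$ carries coefficients $a_i(u)$, continuous in
$u\in[u_0,1]$, such that
\begin{equation}\label{a}
\begin{gathered}
\sum_Ba_i(u)w_i=1,\qquad\sum_Ba_i(u)h_i=0,\\
\sum_Ba_i(u)^2(u+\xi h_i)\leq C/I_\xi(u)\leq CWu^{2/q}.
\end{gathered}
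\end{equation}
Form two halves of the data, each with four blocks $B_1,\dots,B_4$ from each
sample. The next three steps are carried out separately in each half. Steps 2
and 3 are written for the first sample and repeated for the second.

\medskip\noindent\emph{Step 1: a norm.} Pool the observations $Z_i$ of the two
blocks $B_1$. Let $K$ be the average of
$(Z_i-Z_j)(Z_i-Z_j)^\top/\|Z_i-Z_j\|^2$ over all pairs, with $0/0=0$. This is the
multivariate Kendall matrix \cite{CM}. Put
\[
N(z)^2=\|z\|^2/d+z^\top Kz .
\]
This quadratic form has trace at most $2$. Diagonalizing it and applying
Minkowski's inequality gives
\begin{equation}\label{mom}
\int N(x-\mu)^q\,dP(x)\leq2^{q/2}.
\end{equation}

\noindent\emph{Step 2: a rough centre.} Take as candidates the $L$ observations of
$B_2$ with the largest weights, where $L$ is the constant of Lemma \ref{centre}.
Let $\check\mu$ be a candidate $z$ maximizing
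$\sum_{B_3}a_i(1)\1\{N(X_i-z)\leq8\}$.

\medskip\noindent\emph{Step 3: unmixing at each scale.} Let
$u(x)=\max\{1,N(x-\check\mu)\}^{-q}$ and $A=\{x:u(x)\geq u_0\}$. Define the signed
measure
\[
\hat P=\sum_{i\in B_4,\ X_i\in A}a_i(u(X_i))\,\delta_{X_i}.
\]

We obtain $\hat P_1,\hat P_2$ from the $X$'s and $Y$'s of the first half, and
$\hat P_3,\hat P_4$ from those of the second. With
$\psi(y)=\max\{-t,\min\{y,t\}\}$, put
\[
H=\psi(\ip{x_1-x_2}{x_3-x_4}),\qquad
T_f=\int H\prod_{s=1}^4d\hat P_s(x_s),\qquad\Delta_f=\1\{T_f>C_1r^2\},
\]
where $C_1$ is a large constant. The statistic is a sum of at most $n^4$ terms.

\begin{thm}\label{t1}
Assume (\ref{bal}). For all $n,d$ and $q\geq2$,
\[
c\,r_1\leq\rho_q\leq C\,r_{\xi_*}.
\]
If $q\geq3$ or $d\leq n$, then $\rho_q\asymp r_1$. The upper bounds are attained
by $\Delta_f$ when $r\leq c_0$.
\end{thm}

\begin{thm}\label{t2}
Assume (\ref{bal}) and let $q=2$. Then
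$\rho_2^4\geq c\min\{1,\xi_*\sqrt d/I_1(0)\}$. If moreover all weights are at most
$1-\kappa$, then for all $n$ and $d$,
\[
\rho_2^4\asymp\min\Big\{1,\frac{\sqrt d+d/\sqrt n}{\lambda}\Big\}.
\]
\end{thm}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
The lower bounds are Propositions \ref{low1} and \ref{low2}. We prove that
$\rho_q\leq Cr$. The remaining assertions then follow from (\ref{over}) and from
$r_\xi^2\leq\xi r_1^2$. Since $\rho_q\leq1$, we may assume $r\leq c_0$.

\medskip\noindent\emph{Conditional moments.} Attach an index $s$ to the objects
associated with $\hat P_s$, so that $P_1=P_3=P$ and $P_2=P_4=P'$. Put
$U_s=x_s-\mu_s$, $m=\mu-\mu'$ and $D=\|m\|$. Let $\mathcal F$ be generated by all
blocks other than the blocks $B_4$. By Lemma \ref{centre}, the event
$G=\{N_s(\check\mu_s-\mu_s)\leq12\text{ for all }s\}$ has probability at least
$1-\gamma/4$. We work on $G$, where $u_s(x_s)^{-2/q}\asymp1+N_s(U_s)^2$.

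Given $\mathcal F$, the $\hat P_s$ are independent. The equalities in (\ref{a})
hold for every $u$, so $\hat P_s$ has mean $P_s^A$, the restriction of $P_s$ to
$A_s$. Moreover $\Var(\int f\,d\hat P_s\mid\mathcal F)\leq\int f^2d\nu_s$, where
\[
\nu_s(dx)=\1_{A_s}(x)\sum_{B_4}a_i(u_s(x))^2\,(w_iP_s+h_iQ_s)(dx),
\]
with the weights of the sample concerned. By (\ref{a}),
$\nu_s\leq CW\1_{A_s}\pi_s$, where
\begin{equation}\label{pi}
\pi_s=\big(1+N_s(U_s)^2\big)^{q/2-1}P_s+\xi^{-1}\big(1+N_s(U_s)^2\big)^{-1}Q_s.
\end{equation}
Note that $P_s\leq\pi_s$. From (\ref{mom}) we get
\begin{equation}\label{mass}
\int(1+N_s(U_s)^2)\,d\pi_s\leq C,\qquad P_s(A_s^c)\leq Cu_0\leq Cr.
\end{equation}
Since $U_s$ is centred under $P_s$, H\"older's inequality gives
$\|\int U_s\,dP_s^A\|\leq Cu_0^{1-1/q}=Cr$. Thus
$e=\int(x_1-x_2)\,dP_1^AdP_2^A$ and its analogue $\tilde e$ for the second half
satisfy
\begin{equation}\label{e}
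\|e-m\|+\|\tilde e-m\|\leq Cr(1+D).
\end{equation}
For $S\subset\{1,2,3,4\}$, let $H_S$ be the integral of $H$ against the $P_s^A$
with $s\notin S$. Lemma \ref{var} gives
\begin{equation}\label{anova}
\E[T_f\mid\mathcal F]=H_\emptyset,\qquad
\Var(T_f\mid\mathcal F)\leq\sum_{S\neq\emptyset}\int H_S^2\prod_{s\in S}d\nu_s .
\end{equation}
Finally write $\ip{x_1-x_2}{x_3-x_4}=D^2+V$, where
\[
V=\ip{m}{U_1-U_2+U_3-U_4}+\ip{U_1-U_2}{U_3-U_4}.
\]
If $q\geq3$, then $\|V\|_{L^3}\leq C(D+\sqrt d)$ under
$P_1\otimes\dots\otimes P_4$.

\medskip\noindent\emph{First case: $D^2\leq t/2$.} The error due to $\psi$ is at
most $(|V|-t/2)_+\leq4|V|^3/t^2$. Terms divided by $t^2$ are absent when $q<3$.
Otherwise $D^3/t^2\leq rD^2$ and $d^{3/2}/t^2=\sqrt d/n\leq r^2$. Together with
(\ref{e}), this gives, for $c_0$ small,
\begin{equation}\label{mean}
|H_\emptyset-D^2|\leq D^2/4+Cr^2.
\end{equation}

For $|S|\geq2$, Jensen's inequality bounds the term in (\ref{anova}) by
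$CW^2\int H^2\prod_{s=1}^4d\pi_s$. We have
\[
H^2\leq C\Big(D^4+\sum_s\ip{m}{U_s}^2
+\sum_{s\leq2<s'}\min\{\ip{U_s}{U_{s'}}^2,t^2\}\Big).
\]
By Lemma \ref{lpi}, this bound has expectation at most
$CW^2(D^4+\sqrt dD^2+d)\leq Cr^4(D^4+D^2+1)$.

The four singletons are alike, so take $S=\{1\}$. If $q\geq3$ and $x_1$ is fixed,
$V-\ip{m}{U_1}$ has $L^3$ norm at most $C(D+\sqrt d+\|U_1\|)$. Bounding the error
due to $\psi$ as above, we obtain for every $q\geq2$
\[
|H_{\{1\}}(x_1)|\leq|\ip{U_1}{\tilde e}|+|\ip{U_1}{m}|+C(D+r)^2
+C\|U_1\|^3/t^2 .
\]
When $q\geq3$ we have $N_1(U_1)^4\leq Cr^{-4/(q-1)}\leq Cr^{-2}$ on $A_1$. Hence,
by (\ref{mass}),
\[
\int\frac{\|U_1\|^6}{t^4}\,d\nu_1\leq CWr^4\int_{A_1}N_1(U_1)^6\,d\pi_1
\leq CWr^2\leq Cr^4.
\]
The vector $\tilde e$ is independent of $N_1$, and its norm is at most $C(D+r)$
on $G$. By Lemma \ref{lpi}, the two inner products contribute at most
$CW\sqrt d(D+r)^2$ in expectation. Altogether,
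\begin{equation}\label{variance}
\E\big[\1_G\Var(T_f\mid\mathcal F)\big]\leq C(r^4+r^2D^2+r^2D^4).
\end{equation}
Apply Chebyshev's inequality with (\ref{mean}) and (\ref{variance}). If $D=0$,
then $\Pb(G,\Delta_f=1)\leq\gamma/4$ for $C_1$ large. If $D\geq C_2r$, then
$\Pb(G,\Delta_f=0)\leq C(C_2^{-2}+r^2)\leq\gamma/4$ for $C_2$ large and $c_0$
small.

\medskip\noindent\emph{Second case: $D^2>t/2$.} Here $q\geq3$. Under
$P_1\otimes\dots\otimes P_4$, the event $\{H<t/4\}$ implies $|V|>D^2/2$. Its
probability is at most $C(D^2+d)/D^4\leq C(1/t+1/n)\leq Cr$. As $|H|\leq t$,
(\ref{mass}) and (\ref{anova}) give $H_\emptyset\geq t/4-Crt\geq t/8$ and
$\Var(T_f\mid\mathcal F)\leq Cr^2t^2$. Since $t\geq1/r$, we again have
$\Pb(G,\Delta_f=0)\leq\gamma/4$ for $c_0$ small.

Adding $\Pb(G^c)$, each error is at most $\gamma/2$ at separation $C_2r$.
\end{proof}

\subsection{Test for symmetric components: $\Delta_{\rm sym}$}

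Under symmetry, large values can be shrunk without creating a bias under
$\mathcal H_0$. Put $\varepsilon^2=\sqrt d/\lambda$ and take $q=3$. By
(\ref{eig}), $r_1\leq(2\varepsilon)^{2/3}$, so $\Delta_f$ is defined when
$\varepsilon$ is small. We run it with $\gamma/2$ in place of $\gamma$. Define
\[
z^\circ=\frac{z}{\sqrt{1+\|z\|^2/d}},\qquad
\chi(z)=\min\Big\{1,\frac{24}{N(z)}\Big\},\qquad
\vartheta(z)=\chi(z)\sqrt{1+\|z\|^2/d}.
\]
Then $\|z^\circ\|\leq\sqrt d$ and
\begin{equation}\label{fact}
1+N(z)^2=(1+\|z\|^2/d)(1+z^{\circ\top}Kz^\circ),\qquad
\vartheta(z)^2\leq\frac{C}{1+z^{\circ\top}Kz^\circ}.
\end{equation}
A tilde marks the objects of the second half. With $z=x_1-x_2$ and
$\tilde z=x_3-x_4$, let $T_{\rm sym}$ be the integral of
\[
H=\vartheta(z)\,\tilde\vartheta(\tilde z)\,\psi(\ip{z^\circ}{\tilde z^\circ})
\]
against the four measures of the form $\sum_{B_4}a_i(1)\delta_{X_i}$. The test
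$\Delta_{\rm sym}$ rejects if $\Delta_f=1$ or $T_{\rm sym}>C_3\varepsilon^2$, where
$C_3$ is a large constant.

\begin{thm}\label{t3}
Assume (\ref{bal}). For all $n$ and $d$,
$\rho_{\rm sym}^2\asymp\min\{1,\sqrt d/\lambda\}$.
\end{thm}

\begin{proof}
The lower bound is in Proposition \ref{low1}. For the upper bound we may assume
that $\varepsilon$ is small. Then $\Delta_f$ detects every $D\geq1$, and it remains
to study $T_{\rm sym}$ for $D\leq1$. Lemma \ref{var} applies given $\mathcal F$,
with means $P_s$. By (\ref{eig}) and (\ref{a}) we may take
$\nu_s=C\lambda^{-1}(P_s+Q_s)$.

Under $P\otimes P'$ we have $z=m+U$, with $U$ symmetric and of covariance at most
twice the identity. Given $\mathcal F$, therefore,
\[
e:=\E[z\chi(z)]=m\,\E\chi(m+U)+\E\big[U\{\chi(m+U)-\chi(U)\}\big].
\]
Here $1-\E\chi(m+U)\leq\E N(m+U)/24\leq1/6$, and
$|\chi(m+U)-\chi(U)|\leq N(m)/24\leq\sqrt2D/24$. Hence $\|e-m\|\leq D/4$. The same
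holds for $\tilde e$.

For any fixed $z$, the third absolute moment of $\ip{z^\circ}{\tilde z^\circ}$
under $P_3\otimes P_4$ is at most $Cd^{3/2}$. Thus
\[
\Big|\int H\,dP_3dP_4-\chi(z)\ip{z}{\tilde e}\Big|\leq Cd^{3/2}/t^2
\leq C\varepsilon^2 .
\]
So $\E[T_{\rm sym}\mid\mathcal F]$ is within $C\varepsilon^2$ of
$\ip{e}{\tilde e}$, which is at least $7D^2/16$ and vanishes if $D=0$. By the last
display, Jensen's inequality and Lemma \ref{flat}(ii), each singleton contributes
at most $C\lambda^{-1}(\sqrt dD^2+\varepsilon^4)$ to the expected conditional
variance. By (\ref{fact}) and Lemma \ref{flat}(i), each larger set contributes at
most $Cd/\lambda^2$. The total is at most $C(\varepsilon^2D^2+\varepsilon^4)$.
Chebyshev's inequality now separates $D=0$ from $C\varepsilon\leq D\leq1$ with
errors at most $\gamma/4$ each.
\end{proof}

\begin{rem}
The lower bounds remain true if all four components must have smooth densities
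and finite moments of every order. Indeed, one may add independent standard
Gaussian noise to the observations in Propositions \ref{low1} and \ref{low2}, and
rescale by a constant. The loss comes from the absence of a known bound on $Q$
and $Q'$.
\end{rem}

\section{Comparisons on examples}\label{ex}

\subsection{Missing labels versus the Oracle}

Suppose that $\lambda\asymp n$ and that all weights are at most $1-\kappa$. To
detect a difference $\rho\leq c$, the necessary and sufficient sample size has the
following order.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Oracle & class $\mathcal S$ & $q\geq3$ & $q=2$\\ \hline
$\sqrt d/\rho^2$ & $\sqrt d/\rho^2$ & $\sqrt d/\rho^{2q/(q-1)}$ &
$\sqrt d/\rho^4+d^{2/3}/\rho^{8/3}$\\ \hline
\end{tabular}
\end{center}

\subsection{Varying the degree of certainty}

As in the simulations of \cite{AP12}, let half of the weights in each sample equal
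$\alpha\in(1/2,1]$ and the others $1-\alpha$. Then $\lambda=n(2\alpha-1)^2/2$ and
$I_\xi(u)\asymp\lambda/(u+\xi(1-\alpha))$. Theorem \ref{t1} and the first assertion
of Theorem \ref{t2} give, uniformly in $\alpha$,
\[
\rho_q^2\asymp\min\Big\{1,\ \frac{\sqrt d}{\lambda}
+\Big(\frac{\xi(1-\alpha)\sqrt d}{\lambda}\Big)^{1-1/q}\Big\},
\]
with $\xi=1$ for $q\geq3$ and $\xi=\xi_*$ for $q=2$. For $d=1$ and $q=4$, the rate
is $n^{-1/2}$ at $\alpha=1$ and $n^{-3/8}$ at $\alpha=0.9$. Yet the two values of
$\lambda$ differ only by the factor $0.64$.

\subsection{Adding a few known labels}

In the preceding design with $\alpha=0.9$, replace $k\leq n/4$ weights of each
sample by $1$. Then $I_1(u)\asymp n+k/u$. For $q\geq3$ and $n\geq\sqrt d$,
\[
\rho_q^2\asymp\frac{\sqrt d}{n}
\Big(\frac{n}{\max\{k,\ n^{1/2}d^{1/4}\}}\Big)^{2/q}.
\]
Labelled observations thus start to improve the rate when their number exceeds
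$n^{1/2}d^{1/4}$.

\section{Conclusion}\label{conc}

Under (\ref{bal}), the eigenvalue rule suggested in \cite{AP12} is exact, up to
constants, over the class of symmetric components with three moments. For general
components with three moments it must be replaced by the function $I_1$. With two
moments, missing labels can also cost a power of the dimension.

Our bounds need not match when $d$ is much larger than $n$ and either $2<q<3$, or
$q=2$ and the weights approach $1$ in an arbitrary way. We have not treated
separations above the scale of the moment bound, nor errors in the weights. The
constants have not been tuned for numerical use.

\section{Appendix}

In the lemmas we assume $r\leq c_0$. Lemmas \ref{coef} and \ref{centre} are proved
for the first sample; the proofs for the second are identical.

\begin{lem}\label{coef}
Every block $B$ has $|B|\geq n/16$ and an average weight in
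$[\kappa/2,1-\kappa/2]$. It carries coefficients, continuous in $u$, that satisfy
(\ref{a}).
\end{lem}

\begin{proof}
Comparing the elements dealt in the same round shows that $\sum_Bf(w_i)$ differs
from $\frac18\sum_{i=1}^nf(w_i)$ by at most $\sup|f|$ plus the total variation of
$f$ on $[0,1]$. As $n$ is large, the functions $1$, $w$ and $1-w$ give the first
assertion.

Put $v_i=u+\xi h_i\leq2\xi$ and
\[
\beta=\frac{\sum_Bw_ih_i/v_i}{\sum_Bh_i^2/v_i},\qquad
J=\sum_B\frac{(w_i-\beta h_i)^2}{v_i},\qquad
a_i(u)=\frac{w_i-\beta h_i}{v_iJ}.
\]
If $J>0$, the equalities in (\ref{a}) hold and $\sum_Ba_i(u)^2v_i=1/J$. It
suffices to show that $J\geq cI_\xi(u)$.

The numerator of $\beta$ is at most $|B|/\xi$, and its denominator is at least
$|B|\kappa^2/(8\xi)$. So $0\leq\beta\leq8/\kappa^2$. The function
$f(w)=(w-\beta(1-w))^2/(u+\xi(1-w))$ is convex and nonnegative, with
$f(0)+f(1)\leq C/u$. Therefore, with $p=\beta/(1+\beta)\leq1-\kappa^2/9$,
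\[
J\geq\frac18\sum_{i=1}^n\frac{(w_i-p)^2}{v_i}-\frac Cu .
\]
If $h_i\leq\kappa^2/18$, then $|w_i-p|\geq c\geq c|w_i-\bar w|$. For the other
indices $v_i\geq c\xi$, and the sum of $(w_i-\bar w)^2/v_i$ over them is at most
\[
\frac C\xi\sum_{i=1}^n(w_i-\bar w)^2\leq\frac C\xi\sum_{i=1}^n(w_i-p)^2
\leq C\sum_{i=1}^n\frac{(w_i-p)^2}{v_i}.
\]
Thus $J\geq cI_\xi(u)-C/u$. By (\ref{scale}), the last term is absorbed when $c_0$
is small.
\end{proof}

\begin{lem}\label{centre}
Let $L$ be the least integer with $(1-\kappa/5)^L\leq\gamma/32$. Then
$\Pb(N(\check\mu-\mu)>12)\leq\gamma/16$.
\end{lem}

\begin{proof}
Condition on $N$, and take all balls in this norm. By (\ref{mom}), the ball
$\mathcal B$ of centre $\mu$ and radius $4$ has $P$-mass at least $7/8$. At least
$\kappa|B_2|/4\geq L$ weights in $B_2$ are at least $\kappa/4$. So some candidate
lies in $\mathcal B$, except with probability $\gamma/32$.

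By (\ref{a}), the score of a candidate is an unbiased estimate of the $P$-mass of
its ball of radius $8$, with variance at most $Cr^2$. All scores are accurate to
$1/4$, except with probability $CLr^2\leq\gamma/32$. On these two events the ball
of $\check\mu$ has mass at least $3/8$, so it meets $\mathcal B$.
\end{proof}

\begin{lem}\label{var}
Let $M_1,\dots,M_k$ be independent random signed measures of bounded total
variation, with means $\bar M_s$. Suppose that
$\Var(\int f\,dM_s)\leq\int f^2d\nu_s$ for all bounded $f$. For bounded $H$, let
$H_S=\int H\prod_{s\notin S}d\bar M_s$. Then $\int H\prod dM_s$ has mean
$H_\emptyset$ and second moment at most $\sum_S\int H_S^2\prod_{s\in S}d\nu_s$.
\end{lem}

\begin{proof}
Condition on $M_2,\dots,M_k$ and apply
$\E(\int f\,dM_1)^2\leq(\int f\,d\bar M_1)^2+\int f^2d\nu_1$ to
$f=\int H\prod_{s>1}dM_s$. Then use induction on $k$ in each of the two terms.
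\end{proof}

For $T_f$ the kernel is bounded on the product of the sets $A_s$, which is all
that is needed.

\begin{lem}[Flattening]\label{flat}
Let $Z,\tilde Z$ and $K$ be independent. Suppose that each of $Z,\tilde Z$ is of
one of the following kinds:
\begin{itemize}
\item[(a)] the difference of independent draws from two different members of the
list $P,Q,P',Q'$;
\item[(b)] $x-\mu$ with $x\sim Q$, or $y-\mu'$ with $y\sim Q'$.
\end{itemize}
Then, for all $\tau>0$ and $\theta\in\R^d$,
\[
\text{(i)}\ \ \E\frac{\min\{\ip{Z^\circ}{\tilde Z^\circ}^2,\tau^2\}}
{1+Z^{\circ\top}KZ^\circ}\leq C\Big(d+\frac{\tau^2}n\Big),\qquad
\text{(ii)}\ \ \E\frac{\ip{Z}{\theta}^2}{1+N(Z)^2}\leq C\sqrt d\,\|\theta\|^2.
\]
\end{lem}

\begin{proof}
Put $\varphi(v)=\E(1+v^\top Kv)^{-1}$. We first show that, for $\|v\|\leq\sqrt d$
and $Z$ of either kind,
\begin{equation}\label{key}
\varphi(v)\,\E\min\{\ip{v}{Z^\circ}^2,\tau^2\}\leq C(d+\tau^2/n).
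\end{equation}
Let $F$ be the average of $\min\{\ip{v}{(Z_i-Z_j)^\circ}^2,\tau^2\}$ over the pairs
that define $K$. Then $F\leq d\,v^\top Kv$. Each term lies in $[0,\tau^2]$ and is
independent of all but a fraction $C/n$ of the others. Hence
$\Var F\leq C\tau^2\E F/n$. If $\E F>0$, Chebyshev's inequality gives
\[
\varphi(v)\leq\frac{2d}{\E F}+\Pb(F\leq\E F/2)\leq\frac{C(d+\tau^2/n)}{\E F}.
\]
By Lemma \ref{coef}, any two different labels occur together in an expected
fraction at least $c$ of the pairs. So
$\E F\geq c\,\E\min\{\ip{v}{Z^\circ}^2,\tau^2\}$ for $Z$ of kind (a), which proves
(\ref{key}) in that case.

For kind (b), say $Z=x-\mu$, let $U$ be an independent centred draw from $P$. Then
$Z-U$ is of kind (a). With probability at least $1/2$, both $\|U\|$ and
$|\ip vU|$ are at most $2\sqrt d$. If in addition $|\ip vZ|\geq4\sqrt d$, then
$\ip{v}{(Z-U)^\circ}^2\geq\ip{v}{Z^\circ}^2/36$. Therefore
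\[
\E\min\{\ip{v}{Z^\circ}^2,\tau^2\}\leq16d
+72\,\E\min\{\ip{v}{(Z-U)^\circ}^2,\tau^2\}.
\]
This proves (\ref{key}). Applying it to $\tilde Z$ with $v=Z^\circ$ gives (i).

Let $\Gamma$ be the law of $Z^\circ$. By (\ref{fact}), the left side of (ii) is the
quadratic form of $\int\varphi(v)vv^\top\Gamma(dv)$. This matrix has the same norm
as the operator on $L^2(\Gamma)$ with kernel $\sqrt{\varphi(v)\varphi(y)}\,\ip vy$.
Split the kernel according to whether $|\ip vy|$ exceeds $\tau=\sqrt{nd}$. By
(\ref{key}) and $\varphi\leq1$, the part where it does not has Hilbert--Schmidt
norm at most $C\sqrt d$. For the other part use $|\ip vy|\leq d$ and
$2ab\leq a^2+b^2$. Its quadratic form at a unit vector $f\in L^2(\Gamma)$ is at most
\[
d\int f(v)^2\varphi(v)\,\Gamma\{y:|\ip vy|>\tau\}\,\Gamma(dv)
\leq\frac{Cd^2}{\tau^2}=\frac{Cd}{n},
\]
by (\ref{key}) again. Since $n\geq\sqrt d$, (ii) follows.
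\end{proof}

\begin{lem}\label{lpi}
For every $s$ and fixed $\theta$,
$\E\int\ip{U_s}{\theta}^2d\pi_s\leq C\sqrt d\,\|\theta\|^2$. For $s\leq2<s'$,
\[
\E\iint\min\{\ip{U_s}{U_{s'}}^2,t^2\}\,d\pi_s\,d\pi_{s'}\leq Cd .
\]
\end{lem}

\begin{proof}
By H\"older's inequality and (\ref{mom}), the integral of $\ip{U_s}{\theta}^2$
against the first term of (\ref{pi}) is at most $C\|\theta\|^2$. Lemma
\ref{flat}(ii) handles the second term, and the first assertion follows.

By (\ref{mass}), $\int\|U_s\|^2d\pi_s\leq Cd$ for every $s$. So the bound just used
covers every part of the double integral that involves $P_s$ or $P_{s'}$. In the
remaining part, (\ref{fact}) bounds the integrand with respect to
$Q_s\otimes Q_{s'}$ by
\[
\xi^{-2}\min\{\ip{U_s^\circ}{U_{s'}^\circ}^2,\tau^2\}
\big/(1+U_s^{\circ\top}K_sU_s^\circ),\qquad\tau=\min\{t,d\}.
\]
Lemma \ref{flat}(i) gives the bound $C\xi^{-2}(d+\tau^2/n)$. This is at most $Cd$
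for both choices of $(\xi,t)$.
\end{proof}

For the lower bounds we use the second moment method (see \cite{Bar}). If the
$\chi^2$ divergence between a mixture of alternatives and a mixture of null laws
is less than $4(1-\gamma)^2$, the errors of any test sum to more than $\gamma$. In
each construction we may suppose that the first sample attains the minimum in the
relevant value of $I_1$. We take $P'=Q'=\delta_0$ and put
\[
\beta=\frac{\bar w}{1-\bar w}\leq\frac1\kappa,\qquad
b_i=w_i-\beta h_i=\frac{w_i-\bar w}{1-\bar w}.
\]

\begin{prop}\label{low1}
Under (\ref{bal}), $\rho_q\geq cr_1$ for every $q\geq2$, and
$\rho_{\rm sym}^2\geq c\min\{1,\sqrt d/\lambda\}$.
\end{prop}

\begin{proof}
Let $\Phi$ be the standard Gaussian law on $\R^d$, and let $0<u\leq1$. Take
$f:\R\to[-u,\kappa]$ with mean zero and $L^2$ norm $\|f\|$ under
$\mathcal N(0,1)$. For $\theta$ uniform on the unit sphere, put
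$f_\theta=f(\ip{\theta}{\cdot})$ and
\[
P=(1-u)\delta_0+(u+f_\theta)\Phi,\qquad Q=(1-\beta f_\theta)\Phi .
\]
The null law is obtained with $f=0$.

Away from the origin, $X_i$ has density $uw_i+h_i+b_if_\theta$ with respect to
$\Phi$, and $uw_i+h_i\geq(u+h_i)/2$. The Hermite expansion of $f$ gives
$|\int f_\theta f_{\theta'}d\Phi|\leq\|f\|^2|\ip{\theta}{\theta'}|$. Hence, for
independent $\theta,\theta'$,
\[
1+\chi^2=\E\prod_i\Big(1+\frac{b_i^2\int f_\theta f_{\theta'}d\Phi}{uw_i+h_i}\Big)
\leq\E\exp\big(2\kappa^{-2}I_1(u)\|f\|^2|\ip{\theta}{\theta'}|\big).
\]
Since $\E\exp(\sqrt d\,|\ip{\theta}{\theta'}|)\leq2\sqrt e$, convexity shows that
$\chi^2$ is small enough whenever $\|f\|^2\leq c\sqrt d/I_1(u)$.

For $\mathcal P_q$, take $f=\tau\,\mathrm{sign}$ with
$\tau^2=c\min\{u^2,\sqrt d/I_1(u)\}$, and dilate all laws by $cu^{-1/q}$. Then
$P\in\mathcal P_q$ under both hypotheses. Under the alternative its mean has norm
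at least $c\tau u^{-1/q}$. The supremum over $u$ gives $\rho_q\geq cr_1$.

For $\mathcal S$, take $u=1$. Let $1+f$ be the density, with respect to
$\mathcal N(0,1)$, of $\mathcal N(\tau,1)$ conditioned on
$|y-\tau|\leq\kappa/(4\tau)$. This event has probability
$p\geq1-16\tau^2/\kappa^2$. For $\tau\leq c$ we get
$f\leq e^{\kappa/4+\tau^2/2}/p-1\leq\kappa$ and
$\|f\|^2\leq e^{\tau^2}/p^2-1\leq C\tau^2$. The law $P$ is symmetric about
$\tau\theta$, and both $P$ and $\Phi$ belong to $\mathcal S$ after a constant
dilation. By (\ref{eig}) we may take $\tau^2=c\min\{1,\sqrt d/\lambda\}$.
\end{proof}

\begin{prop}\label{low2}
Under (\ref{bal}), $\rho_2^4\geq c\min\{1,\xi_*\sqrt d/I_1(0)\}$.
\end{prop}

\begin{proof}
We may assume $I_1(0)<\infty$, so that all $h_i$ are positive. Let
$0<u\leq\kappa/2$ and $R=\sqrt{d/u}$, and let $(e_j)$ be the canonical basis. Draw
$\sigma$ uniformly from $\{\pm1\}^d$. Independently, draw $\zeta$ from the
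Dirichlet law with all $d$ parameters equal to $n/d$. Let $G_\eta$ give mass
$(1\pm\eta\sigma_j)/(2d)$ to $\pm Re_j$, and let $\Gamma$ give mass $\zeta_j/2$ to
each of these two points. Put
\[
P=(1-u)\delta_0+uG_\eta,\qquad
Q=(\tfrac12-\beta u)\delta_0+\beta uG_{-\eta}+\tfrac12\Gamma ,
\]
with $\eta=0$ under the null hypothesis and $\eta=1$ under the alternative. The
second moment matrix of $P$ is the identity. So $P\in\mathcal P_2$, and
$\|\mu\|^2=\eta u$.

Call an observation \emph{light} if it is drawn from $G_{\pm\eta}$, and
\emph{heavy} if it is drawn from $\Gamma$. Observation $i$ is heavy with
probability $h_i/2$. It is light with probability $\ell_i=u(w_i+\beta h_i)$, and
then has law $G_{\eta p_i}$, where $p_i=ub_i/\ell_i$.

Write $X_i=S_iRe_{J_i}$, with a sign $S_i$ and a cell $J_i$. If $X_i=0$, set
$J_i=0$ and let $S_i$ be a fair sign. The law of $J=(J_i)$ does not depend on
$\eta$ or $\sigma$. Under the null hypothesis the signs are independent and fair
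given $J$. Call $A\subset\{1,\dots,n\}$ \emph{even} if every cell contains an even
number of its elements. Averaging over $\sigma$ under the alternative gives
\[
\E\Big[\prod_{i\in A}S_i\,\Big|\,J\Big]
=\1\{A\text{ even}\}\,\Pb(A\text{ light}\mid J)\prod_{i\in A}p_i .
\]
By Parseval's identity on $\{\pm1\}^n$,
\begin{equation}\label{pars}
1+\chi^2=\sum_A\E\big[\1\{A\text{ even}\}\,\Pb(A\text{ light}\mid J)^2\big]
\prod_{i\in A}p_i^2 .
\end{equation}

Write $(x)_k=x(x+1)\cdots(x+k-1)$. A given allocation of $k$ heavy observations,
with $k_j$ of them in cell $j$, has probability $\prod_j(n/d)_{k_j}/(n)_k$. Fix $J$
and an even set $A$, with $A_j$ elements in cell $j$. Take an assignment of types
in which $A$ is light, and make $A$ heavy. This map is injective. It multiplies the
joint probability of the types and of $J$ by
\[
\prod_{i\in A}\frac{dh_i}{2\ell_i}\cdot
\frac{\prod_j(n/d+k_j)_{A_j}}{(n+k)_{|A|}}
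\geq\prod_{i\in A}\frac{dh_i}{2\ell_i}\cdot
\frac{\{(n/d)(1+n/d)\}^{|A|/2}}{(2n)^{|A|}}
=\prod_{i\in A}\frac{\xi_*h_i}{4\ell_i},
\]
because every $A_j$ is even. Therefore
$\Pb(A\text{ light}\mid J)\leq\prod_{i\in A}4\ell_i/(\xi_*h_i)$.

For $|A|=2k$, a union bound over the pairings of $A$ gives
\[
\Pb(A\text{ light and even})\leq\frac{(2k)!}{2^kk!\,d^k}\prod_{i\in A}\ell_i .
\]
Insert these two bounds in (\ref{pars}), and put
\[
\Lambda=\sum_i\frac{4p_i^2\ell_i^2}{\xi_*h_i}\leq\frac{4u^2I_1(0)}{\kappa^2\xi_*}.
\]
We obtain
\[
1+\chi^2\leq\sum_{k\geq0}\frac{\Lambda^{2k}}{(2k)!}\cdot\frac{(2k)!}{2^kk!\,d^k}
=\exp\Big(\frac{\Lambda^2}{2d}\Big).
\]
Thus $\chi^2$ is small enough for $u^2=c\min\{1,\xi_*\sqrt d/I_1(0)\}$, and then
$\rho_2^2\geq u$.
\end{proof}

\end{document}
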